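# On the Width Scaling of Muon Beyond Coordinatewise Activations: Width-Independent Smoothness and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Must the smoothness constant of a neural network grow with the width $w$ in the geometry of Muon? For coordinatewise activations, Xu, Li and Lu bounded this constant by $O(w^{\max(0,2/q-1/p)})$ under the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ operator norm, which gives $O(\sqrt w)$ for Muon. We study how far this bound can be improved when the activation is an arbitrary fixed map $\mathbb R^w\to\mathbb R^w$. For each standard smooth activation, we construct a layer with the same infinite-width kernels under which Muon has **width-independent** smoothness. Up to logarithms, it costs as much as a dense linear layer. Among geometries with $q\ge2$, a nondegenerate layer with width-independent smoothness exists if and only if $p\le2$ or $q\ge2p$. We then prove a sharp tensor inequality showing that $\sqrt w$ growth is unavoidable once a commutation ratio of the layer's Hessians stays above $1/2$ by a constant. The threshold $1/2$ is optimal. Consequently, every layer that reproduces three gradient steps of a coordinatewise network on small parity tasks has smoothness $\Omega(\sqrt w)$.

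## 1 Introduction

Large models are usually tuned on small proxies, so one wants step-size guarantees that survive an increase in width. Many optimizers are steepest descent in some norm [3], and the step size certified by the descent lemma is inversely proportional to the smoothness constant in that norm. Xu, Li and Lu [1] showed that this constant is width independent in the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ geometry when $q\ge2p$. Muon [2] has $p=q=2$, where their bound is $O(\sqrt w)$. They therefore propose row normalization, and observe that its better smoothness comes with a more restrictive parameter ball.

Their factor $\sqrt w$ arises from a single operation: squaring a perturbation coordinate by coordinate. This suggests keeping the optimizer and its parameter ball, and changing the nonlinearity.

> **Can a different activation layer give Muon width-independent smoothness, and how much of the original network's behavior can it retain?**

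A linear layer is trivially smooth, so the second half of the question matters. We show that the infinite-width kernels can be retained, while the feature-learning dynamics cannot.

We begin with a construction. We expand the features to dimension about $w^2$, apply the scalar activation, and compress back, using two frozen fast transforms. Theorem 1 shows that the resulting layer has the kernels of the scalar activation and gives $O(1)$ smoothness on the whole Muon ball. Theorem 2 shows that, for $q\ge2$, this construction and the bound of [1] together cover every geometry in which a nondegenerate layer can achieve width independence.

We then look for the obstruction in the Muon geometry. For a coordinatewise layer, one finds a sharp direction by perturbing one neuron. A general layer has no distinguished neurons, and its responses to random directions are typically of order one. Theorem 3 nevertheless deduces the existence of a sharp direction from four averages of such responses. Three of them define a basis-free *commutation ratio* $\chi$, equal to $1$ for coordinatewise layers. For $\chi>1/2$, the smoothness is at least of order $\sqrt{(2\chi-1)w}$. Activations acting on matrix blocks attain this order. With a single block, they have $\chi\to1/2$ and smoothness $w^{1/4}$.

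Finally, we show that three gradient steps on parity tasks measure $\chi$ (Theorem 4). Thus the $\sqrt w$ growth is forced by the infinite-width training behavior of a coordinatewise network, whichever layer is used to realize that behavior.

**Notation.** For $v\in\mathbb R^n$, let $\|v\|_{(p)}=n^{-1/p}\|v\|_p$ be the $(p,\mathrm{mean})$ norm, which is nondecreasing in $p$. We abbreviate $\|v\|=\|v\|_{(2)}$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the unnormalized Euclidean or Frobenius norm and inner product, and $\odot$ is the entrywise product. Constants in $\lesssim,\gtrsim,\asymp$ do not depend on $w$.

## 2 Tensor Thinking: Smoothness via the Second Derivative of a Layer

We use the network and block norm of [1], with a general activation layer. Any activation on the scalar output is absorbed into the loss.

**Definition 1 (Network with a general layer).** A *layer* is a $C^2$ map $\Phi:\mathbb R^w\to\mathbb R^w$. Fix $K\ge3$, $C\ge1$ and an input $y_0$ with $\|y_0\|_1\le C$. Put
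$$z_i=W_iy_{i-1}+b_i\ \ (i\le K),\qquad y_i=\Phi(z_i)\ \ (i<K),\qquad f(\Theta)=\mathcal L(z_K),$$
where $z_K\in\mathbb R$. The block norm is
$$\|\Theta\|_{\rm block}=\max\Big\{\|W_1\|_{1\to(q)},\ \max_{1<i<K}\|W_i\|_{(p)\to(q)},\ \|W_K\|_{(p)\to\infty},\ \max_i\|b_i\|_\infty\Big\}.$$
The smoothness constant $L_{p,q}$ is the supremum of $|\nabla^2f(\Theta)[\Delta^1,\Delta^2]|$ over $\|\Theta\|_{\rm block}\le C$ and directions of block norm at most one.

**Assumption 1 (Loss).** The loss $\mathcal L$ is $C^2$, its first two derivatives are bounded, and $\mathcal L'(0)\ne0$.

**Assumption 2 (Scalar activation).** The function $\sigma$ is $C^3$, is not affine on $[-1,1]$, and satisfies $\sigma(0)=0$. Its first three derivatives are bounded by $M$.

Assumption 2 covers tanh, GELU and SiLU. We measure the curvature and the output scale of a layer by
$$\Lambda_{p,q}(z)=\max_{\|u\|_{(q)},\|v\|_{(q)}\le1}\|\nabla^2\Phi(z)[u,v]\|_{(p)},\qquad s_p=\max_{z\in[-1,1]^w}\|\Phi(z)\|_{(p)}.$$

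**Definition 2 (Nondegeneracy).** A sequence of layers indexed by $w$ is *nondegenerate* if $s_p\gtrsim1$ and $\max_{z\in[-1,1]^w}w^{-1}|\nabla^2\Phi(z)|^2\gtrsim1$.

For independent standard Gaussian $u,v$, we have $w^{-1}|\nabla^2\Phi(z)|^2=\mathbb E\|\nabla^2\Phi(z)[u,v]\|^2$. The second condition therefore asks for a nonvanishing second-order response to typical perturbations. The coordinatewise layer $\sigma$ is nondegenerate.

Lemma 1 in the appendix converts upper and lower bounds on $\Lambda_{p,q}$ into bounds on $L_{p,q}$. We can thus work with one layer at a time.

### 2.1 Width-independent Smoothness Bound for Muon

Let $w$ be sufficiently large, and let $r$ be the power of two in $[w^2,2w^2)$. By the restricted isometry theorem of Haviv and Regev [9, Theorem 1.1], one can select $m=O(w\log^3w)$ rows of the $r\times r$ Walsh–Hadamard sign matrix, with repetition allowed, such that the following holds. The selected matrix divided by $\sqrt m$, denoted $R$, satisfies
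$$|Rh|\le2|h|\quad\text{for every $w$-sparse }h\in\mathbb R^r.\tag{1}$$
Fix such an $R$. Its columns are unit vectors.

**Fact 1.** For every $y\in\mathbb R^m$, we can write $R^\top y=v^\sharp+v^\flat$, where $v^\sharp$ is $w$-sparse, $|v^\sharp|\le2|y|$, and $\|v^\flat\|_\infty\le2|y|/\sqrt w$.

*Proof.* Let $v^\sharp$ keep the $w$ entries of largest magnitude. The transpose of (1) bounds its norm. Every other entry has magnitude at most $|v^\sharp|/\sqrt w$. $\square$

Take independent standard Gaussian matrices $\Gamma_1\in\mathbb R^{m\times w}$ and $\Gamma_2\in\mathbb R^{w\times m}$, and an independent diagonal matrix $D$ of $r$ uniform signs. Define
$$\Phi(z)=B\sigma(Az),\qquad A=\frac{R^\top\Gamma_1}{\sqrt w},\qquad B=\frac{\Gamma_2RD}{\sqrt r}.\tag{2}$$
These matrices are sampled once and never trained. With the fast Hadamard transform, evaluating $\Phi$ or backpropagating through it takes $O(w^2\log^3w)$ operations.

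**Theorem 1 (Width-independent smoothness with unchanged kernels).** *Under Assumptions 1–2, the layer (2) has the following properties for each fixed $\rho\ge1$.*

*(i) With probability at least $1-e^{-w}$, all $z$ with $\|z\|\le\rho$ satisfy*
$$\|\nabla\Phi(z)\|_{(2)\to(2)}\le cM\rho,\qquad\Lambda_{2,2}(z)\le cM\rho,$$
*where $c$ is universal.*

*(ii) With probability at least $1-Ke^{-w}$, we have $L_{p,q}\lesssim1$ for all $1\le p\le2\le q\le\infty$.*

*(iii) Let $z,z'$ be deterministic with $\|z\|,\|z'\|\le\rho$. Let $(g,g')$ be centered Gaussian with covariance $w^{-1}(z,z')^\top(z,z')$. For $k=0,1,2$,*
$$\frac1w\langle\nabla^k\Phi(z),\nabla^k\Phi(z')\rangle-\mathbb E\big[\sigma^{(k)}(g)\sigma^{(k)}(g')\big]\longrightarrow0\quad\text{in }L^1.$$

**Remark 1.** The limits in (iii) are those of the coordinatewise layer at Gaussian preactivations. For $k=0,1$, they are the two kernels that enter the Gaussian-process and neural tangent kernel recursions [6, 7].

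The proof rests on a simple observation. An adversarial unit perturbation can still create a spike of height $\sqrt w$ in the expanded features. Among $w^2$ coordinates, however, the square of this spike has mean-normalized norm one. The remaining task is to control the compression uniformly over base points and directions.

*Proof of Theorem 1.*

**Step 1: Expansion.** Let $\mathcal N$ be a $1/4$-net of $\{\|u\|=1\}$ with at most $9^w$ points. For $u\in\mathcal N$, we have $Au=R^\top g$ with $g$ standard Gaussian in $\mathbb R^m$. Each entry of $R^\top g$ is standard Gaussian, so $\mathbb E\|R^\top g\|_{(8)}^8=105$. Hence the set $\{g:\|R^\top g\|_{(8)}\le2\}$ has measure at least $1/2$.

By Gaussian isoperimetry [14], $g$ lies within Euclidean distance $4\sqrt w$ of this set, except with probability $e^{-8w}$. Applying Fact 1 to the difference gives
$$Au=u^\sharp+u^\flat,\qquad u^\sharp\text{ is $w$-sparse},\qquad|u^\sharp|\le8\sqrt w,\qquad\|u^\flat\|_{(8)}\le10.\tag{3}$$
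Condition on an $A$ for which (3) holds throughout $\mathcal N$. Since $r\ge w^2$, we have $\|u^\sharp\|_{(4)}\le r^{-1/4}|u^\sharp|\le8$. Thus $\|Au\|_{(4)}\le18$ on the net, and
$$\|Av\|_{(4)}\le24\|v\|\quad\text{for all }v.\tag{4}$$

**Step 2: Compression.** Fix $u\in\mathcal N$ and $k\in\{1,2\}$. The $k$-th derivative of $\Phi$ along $u$ is $Bh(z)$, where
$$h(z)=\sigma^{(k)}(Az)\odot(Au)^{\odot k},\qquad\|h(z)\|\le18^2M.$$
Let $I$ be the support of $u^\sharp$, and split $h=h_I+h_{I^c}$ by coordinates. For every $z$, the vector $h_I(z)$ lies in the ball of radius $18^2M$ of one fixed subspace of dimension at most $w$. Outside $I$, we have $Au=u^\flat$. Hölder's inequality, (3) and (4) then give
$$\|h_{I^c}(z)-h_{I^c}(z')\|\le M\|A(z-z')\|_{(4)}\|u^\flat\|_{(4k)}^k\le2400M\|z-z'\|.$$

The matrix $B$ is independent of $A$. We may therefore apply Lemma 2 to a linear parametrization of the first ball, and to $z\mapsto h_{I^c}(\rho z)$. This bounds $\sup_{\|z\|\le\rho}\|Bh(z)\|$ by a universal multiple of $M\rho$. Over all $u$ and $k$, and including Step 1, the failure probability is at most $5\cdot9^we^{-8w}\le e^{-w}$.

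A linear map has norm at most $4/3$ times its maximum on $\mathcal N$. A symmetric bilinear map $T$ on a Euclidean space attains its norm on the diagonal. Since $T[u,u]-T[v,v]=T[u-v,u+v]$, this norm is at most twice its diagonal maximum on $\mathcal N$. This proves (i).

As $\Phi(0)=0$, we also get $\|\Phi(z)\|\le cM\rho^2$. By monotonicity of the mean norms, all these bounds hold from $(q)$ to $(p)$ when $p\le2\le q$. Lemma 1(i) uses them at fewer than $K$ deterministic radii, which proves (ii).

**Step 3: Kernels.** Let $u_1,u_2$ be independent uniform sign vectors. Set
$$h=\sigma^{(k)}(Az)\odot\bigodot_{j\le k}Au_j,$$
and define $h'$ in the same way from $z'$. Averaging $Y=w^{-1}\langle Bh,Bh'\rangle$ over $u_1,u_2$ gives the first term in (iii). By Jensen's inequality, it suffices to prove the convergence with $Y$ in place of that term.

Condition on $u_1,u_2$, and let $\Sigma$ be the Gram matrix of $(z,z',u_1,u_2)$ divided by $w$. The rows $\xi_\alpha$ of $A(z,z',u_1,u_2)$ are jointly Gaussian with covariance $\Sigma$ and cross-covariance $\varrho_{\alpha\beta}\Sigma$, where $\varrho=R^\top R$. In particular, each fixed moment of $h_\alpha$ and $h'_\alpha$ is bounded. Fact 1, applied to the columns of $R$, gives
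$$r^{-2}\sum_{\alpha,\beta}|\varrho_{\alpha\beta}|\le4/\sqrt w.$$

Put $v=RDh/\sqrt r$ and $v'=RDh'/\sqrt r$, so that $\mathbb E|v|^2,\mathbb E|v'|^2\lesssim1$. Using the randomness of $\Gamma_2$, $D$ and $\Gamma_1$ in turn,
$$\begin{aligned}
\mathbb E|Y-\langle v,v'\rangle|&\le\sqrt{2/w}\;\mathbb E|v||v'|\lesssim w^{-1/2},\\
\mathbb E\big(\langle v,v'\rangle-r^{-1}\langle h,h'\rangle\big)^2&\le2r^{-2}\sum_{\alpha\ne\beta}\varrho_{\alpha\beta}^2\,\mathbb E(h_\alpha h'_\beta)^2\lesssim w^{-1/2},\\
\operatorname{Var}\big(r^{-1}\langle h,h'\rangle\big)&\lesssim r^{-2}\sum_{\alpha,\beta}|\varrho_{\alpha\beta}|\lesssim w^{-1/2}.
\end{aligned}$$
The last line uses $|\operatorname{Cov}(F(\xi_\alpha),F(\xi_\beta))|\le|\varrho_{\alpha\beta}|\operatorname{Var}F(\xi_\alpha)$, which follows from the Hermite expansion of $F$.

Finally, $\mathbb E[h_\alpha h'_\alpha]$ is a uniformly continuous function of $\Sigma$ on bounded sets. We have $\|u_j\|=1$, and the off-diagonal entries of $\Sigma$ involving $u_1$ or $u_2$ tend to zero in probability. When these entries vanish, the function equals $\mathbb E[\sigma^{(k)}(g)\sigma^{(k)}(g')]$. $\square$

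**Remark 2 (Why the expansion is quadratic).** Consider any nondegenerate layer $B\sigma(Az)$ with $r$ inner neurons and the usual scaling: rows $|A_\alpha|\lesssim1$ and $|B|^2\lesssim w$. Write $B_\alpha$ for the columns of $B$. Its second derivative is $T=\sum_\alpha\sigma''((Az)_\alpha)B_\alpha\otimes A_\alpha\otimes A_\alpha$. At the point supplied by Definition 2, pairing this identity with $T$ gives
$$w\lesssim|T|^2\lesssim\frac{\Lambda_{2,2}(z)}{\sqrt w}\sum_\alpha|B_\alpha|\lesssim\Lambda_{2,2}(z)\sqrt r.$$
For layers of this form, width independence requires $r\gtrsim w^2$.

### 2.2 Smoothness Lower Bound under Mean-Normalized Geometry

Theorem 1 adds the range $p\le2\le q$ to the range $q\ge2p$ of [1]. For $q\ge2$, nothing further can be added.

**Theorem 2 (The width-independent geometries).** *Let $1\le p\le q\le\infty$ and $q\ge2$. Every nondegenerate sequence of layers satisfies*
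$$L_{p,q}\gtrsim w^{\frac2{\max(q,4)}-\frac1p}.\tag{5}$$
*A nondegenerate sequence with $L_{p,q}\lesssim1$ exists if and only if $p\le2$ or $q\ge2p$.*

In particular, for $4\le q<2p$, the exponent of [1] is optimal among all nondegenerate layers.

*Proof of Theorem 2.* By nondegeneracy, there are $z\in[-1,1]^w$ and $i$ with $|\nabla^2\Phi_i(z)|\gtrsim1$. Let $P$ be this symmetric matrix, normalized so that $|P|=1$. We need a case of the Hardy–Littlewood bilinear inequality [13], and include the argument.

Let $\omega_j$ be the Euclidean norm of row $j$ of $P$. With uniform signs $\varepsilon_j$, put
$$u_j=\varepsilon_j\sqrt{\omega_j},\qquad v_k=\sqrt{\omega_k}\operatorname{sign}((Pu)_k).$$
Then $\|u\|_4,\|v\|_4\le1$. By Khintchine's inequality and the symmetry of $P$,
$$\sqrt2\,\mathbb E[v^\top Pu]\ge\sum_k\Big(\omega_k\sum_jP_{kj}^2\omega_j\Big)^{1/2}\ge\sum_k\omega_k\Big(\sum_{j:\,\omega_j\ge\omega_k}P_{kj}^2\Big)^{1/2}\ge\sum_k\sum_{j:\,\omega_j\ge\omega_k}P_{kj}^2\ge\frac12.$$
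For some choice of signs, output coordinate $i$ alone therefore gives $\|\nabla^2\Phi(z)[u,v]\|_{(p)}\gtrsim w^{-1/p}$. Moreover, $\|u\|_{(q)},\|v\|_{(q)}\le w^{-1/\max(q,4)}$. Lemma 1(ii) yields (5), whose exponent is positive when $p>2$ and $q<2p$.

For $q\ge2p$, use the coordinatewise layer, as in [1]. Hölder's inequality gives $\Lambda_{p,q}\le M$, so Lemma 1(i) applies.

For $p\le2$, use (2). Theorem 1(iii) with $z=z'=\mathbf 1$ shows that $\|\Phi(\mathbf 1)\|^2$ and $w^{-1}|\nabla^2\Phi(\mathbf 1)|^2$ have positive limits in probability. Given $\Gamma_1$ and $D$, the entries of $\Phi(\mathbf 1)$ are i.i.d. centered Gaussians, so $\|\Phi(\mathbf 1)\|_{(1)}/\|\Phi(\mathbf 1)\|\to\sqrt{2/\pi}$ in probability. We can thus select nondegenerate realizations that satisfy Theorem 1(ii). $\square$

### 2.3 A Sharp Threshold for Square-Root Growth

We now fix $p=q=2$ and ask which layers are forced to have curvature $\sqrt w$. Write $T=\nabla^2\Phi(z)$ as the tuple of symmetric matrices $T_i=\nabla^2\Phi_i(z)$. Define
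$$N=\sum_iT_i^2,\qquad G_{ij}=\operatorname{tr}(T_iT_j),\qquad\operatorname{cr}(T)=\sum_{i,j}\operatorname{tr}(T_iT_jT_iT_j),$$
and let
$$\mu(T)=\max_{|a|=|u|=1}\sum_ia_i\,u^\top T_iu$$
be the injective norm. Then $\Lambda_{2,2}(z)=\sqrt w\,\mu(T)$.

**Definition 3 (Commutation ratio).** Let $z$ have any law $\pi$ on $[-1,1]^w$. Set
$$\kappa_0=\frac{\mathbb E|T|^2}w,\qquad\kappa_1=\frac{\mathbb E\operatorname{tr}N^2}w,\qquad\kappa_2=\frac{\mathbb E\operatorname{tr}G^2}w,\qquad\kappa_3=\frac{\mathbb E\operatorname{cr}(T)}w.$$
When $\kappa_0>0$, the *commutation ratio* is $\chi=3\kappa_3/(2\kappa_1+\kappa_2)$.

These contractions are invariant under orthogonal changes of the input and output bases of $T$. A coordinatewise layer has $T_i=\sigma''(z_i)e_ie_i^\top$, so $\kappa_1=\kappa_2=\kappa_3$ and $\chi=1$.

**Theorem 3 (Threshold at one half).** *For every layer and every $\pi$ with $\kappa_0>0$ and $\chi>1/2$,*
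$$\max_{z\in[-1,1]^w}\Lambda_{2,2}(z)^2\ \ge\ (2\chi-1)\,\frac{2\kappa_1+\kappa_2}{3\kappa_0}\,w\ \ge\ (2\chi-1)\kappa_0w.\tag{6}$$
*In particular, if $s_2,\kappa_0\gtrsim1$, then $L_{2,2}\gtrsim\sqrt{(2\chi-1)w}$.*

The theorem follows from an inequality that involves no dimension factor and no smallness assumption.

**Proposition 1.** *Every finite tuple $T$ of real symmetric matrices of a common size satisfies*
$$Q(T):=6\operatorname{cr}(T)-2\operatorname{tr}N^2-\operatorname{tr}G^2\ \le\ 3\mu(T)^2|T|^2.\tag{7}$$
*Equality holds for $T_i=e_ie_i^\top$.*

The idea is to run gradient ascent on the quartic $Q$. If $Q(T)$ is large, the Frobenius norm blows up quickly. On the other hand, the injective norm obeys a scalar differential inequality that delays any blow-up. Comparing the two times gives (7).

*Proof of Proposition 1.* The vector field $V=\frac14\nabla Q$ is
$$V_i=6\sum_jT_jT_iT_j-(NT_i+T_iN)-\sum_jG_{ij}T_j.$$

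**Step 1: The field at a maximizer.** Let $T\ne0$, let $(a,u)$ attain $\mu=\mu(T)$, and put $H=\sum_ia_iT_i$. Maximality gives $T[u,u]=\mu a$ and $Hu=\mu u$. Choose an orthonormal eigenbasis $v_1=u,v_2,\dots$ of $H$, with eigenvalues $\lambda_k$, and put $c_k=|T[u,v_k]|^2$. Then
$$\begin{aligned}
\sum_ia_i\,u^\top V_iu&=6\sum_j(T_ju)^\top H(T_ju)-2\mu\sum_j|T_ju|^2-\mu\operatorname{tr}H^2\\
&=\sum_k\big[(6\lambda_k-2\mu)c_k-\mu\lambda_k^2\big].
\end{aligned}$$
The term $k=1$ equals $3\mu^3$. For $k\ge2$, expand
$$|T[u+tv_k,u+tv_k]|^2\le\mu^2(1+t^2)^2$$
to second order in $t$. The linear term vanishes, and the quadratic terms give $2c_k\le\mu(\mu-\lambda_k)$.

If $\lambda_k\le\mu/3$, the $k$-th term of the sum is nonpositive. Otherwise, it is at most
$$\mu\big[(3\lambda_k-\mu)(\mu-\lambda_k)-\lambda_k^2\big]=-\mu(2\lambda_k-\mu)^2\le0.$$
Hence every maximizing pair satisfies
$$\sum_ia_i\,u^\top V_iu\le3\mu^3.\tag{8}$$

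**Step 2: An upper bound on the lifetime.** We may assume $Q(T)>0$. Solve $\dot T=V(T)$ on its maximal forward interval $[0,t^*)$, and put $h=|T|^2$. By homogeneity, $\langle T,V\rangle=Q$. Thus
$$\dot h=2Q,\qquad\dot Q=4|V|^2\ge4Q^2/h.$$
Both $h$ and $Q$ stay positive, and $Q/h^2$ is nondecreasing. Therefore $\frac d{dt}(1/h)\le-2Q(0)/h(0)^2$, which forces $t^*\le h(0)/(2Q(0))$.

**Step 3: A lower bound on the lifetime.** The function $\mu(t)=\mu(T(t))$ is positive and locally Lipschitz. Let $t>0$ be a point of differentiability, with maximizing pair $(a,u)$. The function $s\mapsto\mu(s)-\sum_ia_iu^\top T_i(s)u$ has a minimum at $s=t$, so (8) gives $\dot\mu(t)\le3\mu(t)^3$. Integrating,
$$\mu(t)^{-2}\ge\mu(0)^{-2}-6t.$$
Since $\mu$ is a norm on a finite-dimensional space, the solution continues as long as $\mu$ stays bounded. Hence $t^*\ge1/(6\mu(0)^2)$.

Steps 2 and 3 give $Q(0)\le3\mu(0)^2h(0)$. For $T_i=e_ie_i^\top$ in dimension $w$, both sides equal $3w$. $\square$

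*Proof of Theorem 3.* Average (7) over $\pi$, and use $6\kappa_3-2\kappa_1-\kappa_2=(2\chi-1)(2\kappa_1+\kappa_2)$. This gives the first inequality. Both $N$ and $G$ are symmetric $w\times w$ matrices of trace $|T|^2$, so Cauchy–Schwarz gives $\kappa_1,\kappa_2\ge\kappa_0^2$. This gives the second. The last assertion follows from Lemma 1(ii). $\square$

We next show that neither the threshold nor the order of the bound above it can be improved. Let $\nu=n(n+1)/2$ divide $w$, and split the features into blocks of length $\nu$. Identify each block isometrically with a symmetric $n\times n$ matrix $X$, using the diagonal entries and $\sqrt2$ times the upper-triangular off-diagonal entries as coordinates. Let $\Psi_n$ act on each block by the matrix function
$$X\longmapsto\sqrt n\,\big(I-\cos(X/\sqrt n)\big).$$

**Proposition 2 (Sharpness).** *For $\Psi_n$ and $\pi$ the point mass at $0$,*
$$\frac14\le\kappa_0\le1,\qquad\frac1{2n}\le2\chi-1\le\frac4n,\qquad L_{2,2}\asymp\sqrt{w/n}\asymp\sqrt{(2\chi-1)w},$$
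*uniformly in $n$ and $w$. With a single block, $\chi\to1/2$ and $L_{2,2}\asymp w^{1/4}$.*

*Proof of Proposition 2.* By Duhamel's formula, the first two derivatives of $e^{iX}$ along a symmetric $U$ have Frobenius norms at most $|U|$ and $|U|^2$. Take real parts, rescale, and sum over blocks. This gives $\|\nabla\Psi_n\|_{(2)\to(2)}\le1$ and $\mu(\nabla^2\Psi_n)\le n^{-1/2}$ everywhere. Since $\Psi_n(0)=0$, Lemma 1(i) gives $L_{2,2}\lesssim\sqrt{w/n}$.

At zero, each block has second derivative $n^{-1/2}S$, where $S(X,Y,Z)=\operatorname{tr}(XYZ)$. For the rest of the proof, $N$ and $G$ refer to $S$. They coincide because $S$ is fully symmetric.

If $X$ has eigenvalues $x_a$, the slice $S_X:Y\mapsto(XY+YX)/2$ has eigenvalues $(x_a+x_b)/2$ for $a\le b$. Writing $\tau_k=\operatorname{tr}X^k$, we obtain
$$\operatorname{tr}S_X^2=\frac{(n+2)\tau_2+\tau_1^2}4,\qquad\operatorname{tr}S_X^3=\frac{(n+4)\tau_3+3\tau_1\tau_2}8.$$
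The first identity gives $NX=\frac{n+2}4X+\frac{\tau_1}4I$. Thus the eigenvalues of $N$ lie in $[n/4,n]$, and $\operatorname{tr}N\ge\nu$. The second identity now gives
$$2\operatorname{tr}S_X^3-S(NX,X,X)=\tfrac12(\tau_3+\tau_1\tau_2).$$
Polarize this identity of cubic forms and take its inner product with $S$. Since $\operatorname{tr}S_I=\nu$, the result is
$$2\operatorname{cr}(S)-\operatorname{tr}N^2=\tfrac12(\operatorname{tr}N+\nu).$$
Consequently,
$$\kappa_0=\frac{\operatorname{tr}N}{n\nu}\in\Big[\frac14,1\Big],\qquad2\chi-1=\frac{\operatorname{tr}N+\nu}{2\operatorname{tr}N^2}\in\Big[\frac1{2n},\frac4n\Big].$$

It remains to check that $s_2\gtrsim1$. Let $O_{ab}=\sqrt{2/(n+1)}\sin(\pi ab/(n+1))$, a symmetric orthogonal matrix. The block $X=\sqrt n\,O/2$ has coordinates in $[-1,1]$, and its image is $\sqrt n(1-\cos\frac12)I$. Hence $s_2\ge1-\cos\frac12$, and Theorem 3 gives the matching lower bound. $\square$

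> **Message:** In the Muon geometry, the width exponent depends on the activation layer.
>
> | Layer | Commutation ratio | Smoothness |
> |---|---|---|
> | Coordinatewise | $1$ | $\Theta(\sqrt w)$ |
> | $n\times n$ matrix blocks | $\frac12+\Theta(1/n)$ | $\Theta(\sqrt{w/n})$ |
> | Frozen expansion (2) | at most $\frac12+O(1/w)$ when $\kappa_0\gtrsim1$ | $\Theta(1)$ |

## 3 Application to Feature Learning

The quantities in Theorem 3 can be read from the predictions of a briefly trained network. Consider one hidden layer with two output heads,
$$f_c(x)=\frac1w\langle c,\Phi(Ux+z)\rangle,\qquad c\in\{a,b\},\qquad U=(u_1,u_2,u_3,u_4).$$
The input $x$ is uniform on $\{\pm1\}^4$. The bias $z$ is drawn uniformly from $[-1,1]^w$ and held fixed. The six vectors $a,b,u_1,\dots,u_4$ are initialized as $\delta$ times independent standard Gaussians.

**Tasks and responses.** For $j\ne k$, the task $(c;j,k)$ asks head $c$ to predict the parity $x_jx_k$. Its score is $\mathbb E_x[x_jx_kf_c(x)]$. A training step is a gradient ascent step on this score, in all six vectors, with learning rate $\eta w/\delta$. The dependence on $w$ is the feature-learning scaling of [8].

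Each experiment below takes one step on each training task, in order, and then evaluates the test task. Its *response* is the expected small-initialization score
$$\mathcal R_j(\eta)=\mathbb E\Big[\lim_{\delta\to0}\delta^{-3}\cdot\text{test score}\Big].$$

| $j$ | Training tasks | Test task |
|---|---|---|
| 0 | $(a;1,2)$ | $(a;1,2)$ |
| 1 | $(a;1,2),\ (a;2,3),\ (b;3,4)$ | $(b;4,1)$ |
| 2 | $(a;1,2),\ (b;1,2),\ (b;3,4)$ | $(a;3,4)$ |
| 3 | $(a;1,2),\ (b;2,3),\ (a;3,4)$ | $(b;4,1)$ |

For a coordinatewise layer, the neurons evolve independently, so these responses do not depend on $w$.

**Theorem 4 (Three steps force square-root growth).** *Let $\Phi_w$ be any sequence of layers. Suppose its four responses converge to those of the coordinatewise layer $\sigma$ for every $\eta$ in some open interval. Then, with $t$ uniform on $[-1,1]$,*
$$\liminf_{w\to\infty}\ \frac1w\max_{z\in[-1,1]^w}\Lambda_{2,2}(z)^2\ \ge\ \frac{\mathbb E\,\sigma''(t)^4}{\mathbb E\,\sigma''(t)^2}>0.$$
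*If also $s_2\gtrsim1$, then $L_{2,2}\gtrsim\sqrt w$.*

*Proof of Theorem 4.* We show that, for uniform $\pi$, the responses are polynomials of degree bounded independently of $w$, with
$$\mathcal R_0(\eta)=3\kappa_0\eta+O(\eta^2),\qquad\mathcal R_j(\eta)=6\kappa_j\eta^3+O(\eta^5)\quad(j=1,2,3).\tag{9}$$

**Step 1: The small-initialization limit.** Write the trained vectors as $\delta\theta$, keep the same names for the components of $\theta$, and put $T=\nabla^2\Phi(z)$. Associate with the task $(c;j,k)$ the cubic $F(\theta)=\langle c,T[u_j,u_k]\rangle$.

Expand $\Phi$ to second order and $\nabla\Phi$ to first order at $z$, and use the orthogonality of parities. The score is $\delta^3F(\theta)/w+o(\delta^3)$, and one step maps $\theta$ to $\theta+\eta\nabla F(\theta)+o(1)$. Both errors are locally uniform in $\theta$. Each response is therefore the expectation of a cubic composed with at most three quadratic maps. It is a polynomial in $\eta$ of degree at most $21$.

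In experiment 0, the constant term vanishes and the linear coefficient is $w^{-1}\mathbb E|\nabla F|^2=3\kappa_0$.

**Step 2: The three-step experiments.** Let $F_1,\dots,F_4$ be the cubics of the four tasks, with the test task last. Allow separate step sizes $\eta_1,\eta_2,\eta_3$. Each of the six vectors occurs in exactly two tasks. The vectors are thus the edges of a connected multigraph on the four tasks.

Reverse the signs of the vectors along a path from task $i$ to task 4. This negates $F_i$ and $F_4$, fixes the other two cubics, and preserves the initial law. The response is therefore odd in each $\eta_i$. Its only possible monomial of degree below five is $\eta_1\eta_2\eta_3$, with coefficient
$$w^{-1}\mathbb E[\mathcal D_1\mathcal D_2\mathcal D_3F_4],\qquad\mathcal D_i=\langle\nabla F_i,\nabla\rangle.$$

Applying $\mathcal D_i$ sums over the vectors that task $i$ shares with a later task, and contracts the two corresponding tensor indices. The number of resulting terms is $3\cdot1\cdot2$ in experiments 1 and 2, and $3\cdot2\cdot1$ in experiment 3.

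In each term, three independent Gaussian vectors remain, each occurring twice. Taking their expectation contracts the remaining indices. Every term thus equals the full contraction of the multigraph, which in the three experiments is
$$\sum_{i,j}\operatorname{tr}(T_i^2T_j^2),\qquad\sum_{i,j}\big(\operatorname{tr}T_iT_j\big)^2,\qquad\sum_{i,j}\operatorname{tr}(T_iT_jT_iT_j),$$
respectively. This proves (9).

**Step 3: Passing to the limit.** For polynomials of bounded degree, convergence on an interval implies convergence of all coefficients. Hence $\kappa_0\to\mathbb E\sigma''(t)^2$ and $\kappa_1,\kappa_2,\kappa_3\to\mathbb E\sigma''(t)^4$. Apply (6) and Lemma 1(ii). $\square$

**Remark 3.** Exact agreement is not needed for the order $\sqrt w$. It suffices to match the four leading coefficients in (9) within a fixed relative error $\epsilon<1/3$, since then $\chi\ge(1-\epsilon)/(1+\epsilon)>1/2$.

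## 4 Discussion

### 4.1 Related Work

**Smoothness in operator norms.** The closest work is [1], whose setting we use and whose upper bounds concern coordinatewise activations. Large et al. [4] propagate sharpness bounds through general modules, and Wong et al. [5] obtain depth-independent bounds at fixed width. Lemma 1(i) is the same kind of chain-rule argument. Our results concern the layer constants that such arguments take as input.

**Random and matrix-valued layers.** Layer (2) is a compressed random-feature map [6, 11]. The dimension $w^2$ is the classical one for embedding $\ell_2^w$ into $\ell_4$ [12]. Combining restricted isometries with random signs, as in Lemma 2, is due to Krahmer and Ward [10]. Theorem 1 uses these tools to control two derivatives over all base points and directions, with no logarithmic loss in the bounds. Matrix functions have also been used as activations, for example in [22].

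**Commutation and tensor norms.** Exact associativity characterizes orthogonally decomposable real symmetric 3-tensors [15]. Quantitative nonassociativity, including that of the Jordan algebras behind Proposition 2, is studied in [16]. The crossing term $\operatorname{cr}(T)$ is central to matrix concentration [17, 18]. Bandeira, Boedihardjo and van Handel [18] control crossings through the operator norms of $N$ and $G$, and show that $\mu^2$ cannot replace the latter in their concentration bounds. Inequality (7) keeps both $N$ and $G$ and gives a lower bound on $\mu$. Its proof borrows three classical devices: the second variation at a maximum of a cubic form [19], differentiation of a maximum along a flow [20], and Levine's blow-up argument [21].

### 4.2 What remains open?

We do not determine the optimal smoothness for $0<\chi\le1/2$. In particular, we do not know whether every constant positive commutation ratio forces growth of order $w^{1/4}$. Theorem 2 also leaves out $q<2$.

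As in [1], smoothness here is a worst case over a parameter ball. The lower bounds do not assert that training encounters the sharp directions. Theorem 1 gives a width-independent descent inequality, but it does not identify the optimal learning rate, and we have not tested the layer empirically.

## 5 Conclusion

Allowing a general nondegenerate activation layer enlarges the set of width-independent geometries. For $q\ge2$, this set is exactly
$$\boxed{\,p\le2\quad\text{or}\quad q\ge2p.\,}$$
It includes Muon, with its full parameter ball and with the kernels of any activation satisfying Assumption 2. The improvement necessarily changes how the network learns features: a commutation ratio bounded away from $1/2$ from above forces $\sqrt w$ growth, and three gradient steps suffice to measure that ratio.

## Appendix A. Two Useful Lemmas

**Lemma 1 (From layers to networks).** *Suppose Assumption 1 holds.*

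*(i) Let $\lambda\ge1$, and let $\psi$ be a width-independent function. Put $\rho_1=C^2+C$ and $\rho_{i+1}=C\psi(\rho_i)+C$. Suppose that, for $i<K$ and $\|z\|_{(q)}\le\rho_i$,*
$$\|\Phi(z)\|_{(p)}\le\psi(\rho_i),\qquad\|\nabla\Phi(z)\|_{(q)\to(p)}\le\psi(\rho_i),\qquad\Lambda_{p,q}(z)\le\lambda\psi(\rho_i).$$
*Then $L_{p,q}\lesssim\lambda$.*

*(ii) For every $z\in[-1,1]^w$, we have $L_{p,q}\ge|\mathcal L'(0)|\min(s_p,s_p^2)\,\Lambda_{p,q}(z)$.*

*Proof.* (i) Induction gives $\|z_i\|_{(q)}\le\rho_i$. Let superscripts denote derivatives along two unit parameter directions. For $j=1,2$,
$$z_i^j=\Delta W_i^jy_{i-1}+W_iy_{i-1}^j+\Delta b_i^j,\qquad y_i^j=\nabla\Phi(z_i)z_i^j,$$
and
$$z_i^{12}=\Delta W_i^1y_{i-1}^2+\Delta W_i^2y_{i-1}^1+W_iy_{i-1}^{12},\qquad y_i^{12}=\nabla^2\Phi(z_i)[z_i^1,z_i^2]+\nabla\Phi(z_i)z_i^{12}.$$
Measure preactivations in $(q)$ and activations in $(p)$. By induction, the first derivatives are $O(1)$ and the second derivatives are $O(\lambda)$. The Hessian of $f$ along these directions is $\mathcal L''(z_K)z_K^1z_K^2+\mathcal L'(z_K)z_K^{12}=O(\lambda)$.

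(ii) Assume $s=s_p>0$. Let $\beta$ attain $s_p$, and let $u,v$ attain $\Lambda_{p,q}(z)$. Choose linear functionals $\ell,\ell'$ of norm one on $(\mathbb R^w,\|\cdot\|_{(p)})$ with
$$\ell(\Phi(\beta))=s,\qquad\ell'(\nabla^2\Phi(z)[u,v])=\Lambda_{p,q}(z).$$
With $t=\min(1,1/s)$, set
$$b_{K-2}=\beta,\qquad b_{K-1}=z,\qquad W_K=\pm t\ell',\qquad b_K=-W_K\Phi(z),$$
and set all other parameters to zero. This point has block norm at most one, and $z_K=0$.

Perturb $W_{K-1}$ along the rank-one maps $u\ell$ and $v\ell$, both of norm at most one. The Hessian is $\pm\mathcal L'(0)ts^2\Lambda_{p,q}(z)$ plus a term that does not depend on the sign. One of the two signs gives the claim. $\square$

**Lemma 2 (Uniform compression).** *Let $B$ be as in (2). Let $F$ be a fixed map from the unit ball of a Euclidean space of dimension at most $w$ into $(\mathbb R^r,\|\cdot\|)$. Suppose $F$ is $\gamma$-Lipschitz and $\|F(0)\|\le\gamma$. With probability at least $1-e^{-8w}$, we have $\sup_x\|BF(x)\|\le c\gamma$ for a universal $c$.*

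*Proof.* We first show that, for fixed $h$ and $t\ge1$,
$$\mathbb P\big(\|Bh\|>108\,t\|h\|\big)\le e^{-tw}.\tag{10}$$
Split $h=h^\sharp+h^\flat$, where $h^\sharp$ keeps the $w$ entries of largest magnitude. Then $|RDh^\sharp|\le2|h|$ by (1), and $\|h^\flat\|_\infty\le|h|/\sqrt w$.

As a function of the signs, $|RDh^\flat|$ is convex and has second moment $|h^\flat|^2$. Its median is therefore at most $2|h|$. By Fact 1, its Lipschitz constant is at most
$$\sup_{|y|=1}|h^\flat\odot R^\top y|\le2\|h^\flat\|_\infty+2|h^\flat|/\sqrt w\le4|h|/\sqrt w.$$
Talagrand's inequality [14] states that a convex $1$-Lipschitz function of independent signs exceeds its median by more than $\tau$ with probability at most $4e^{-\tau^2/16}$. Taking $\tau=8\sqrt{tw}$ gives $|RDh|\le36\sqrt t\,|h|$, except with probability $4e^{-4tw}$.

For fixed $v$, Gaussian concentration gives $|\Gamma_2v|\le3\sqrt{tw}\,|v|$, except with probability $e^{-2tw}$. Since $\|Bh\|=|\Gamma_2RDh|/\sqrt{rw}$, these two bounds prove (10).

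Now let $\mathcal N_j$ be a $2^{-j}$-net of the unit ball with at most $(3\cdot2^j)^w$ points, and let $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. The increment of $F$ along such a link has norm at most $2^{1-j}\gamma$. Apply (10) to these increments with $t=2j+10$, and to $F(0)$ with $t=10$. The total failure probability is at most
$$\sum_{j\ge0}(3\cdot2^j)^we^{-(2j+10)w}\le e^{-8w}.$$
Summing along links gives $\|BF(x)\|\le108\gamma\sum_{j\ge0}(2j+10)2^{1-j}$ on the dense set $\bigcup_j\mathcal N_j$. Continuity completes the proof. $\square$
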